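# Means and Variances Are Almost as Informative as the Likelihood for Provider Analysis Under Squared Error Loss

Claude

*Autonomous unpublished manuscript*

**Keywords:** clustering | comparison of experiments | Fisher information | latent class | provider effects | quasi-likelihood

## ABSTRACT

Health care providers are often compared under a quasi-likelihood model, which specifies only means and variances. The classical justification of this model concerns a fixed number of regular parameters and does not cover clustering, shrinkage, or the choice of the number of tiers. We prove that every bounded estimator designed for an analytic parametric model has a distribution-free version, provided that the model's Fisher information is at most $1-\varepsilon$ times the quasi-information. With $m$ providers of $n$ independent patients each, the normalized mean squared error increases by at most $Cm\exp(-c\varepsilon^3n)$. This holds at every configuration of provider effects and for every outcome distribution with the specified means and variance bounds. We assume a compact parameter set, an analytic link, a known bound on the dispersion, and a bounded, nondegenerate design of fixed dimension within each provider. When the variance function belongs to an exponential family, an excess risk of $\delta$ relative to that family costs only $O(\log^5(mn/\delta))$ randomly deleted patients per provider. For families with at least three support points, a logarithmic cost is unavoidable for small $\delta$, and the range $\log m=o(n)$ cannot be enlarged. As an application, we find the separation at which a bounded number of comparably sized tiers can be counted. The construction is explicit but is not computationally efficient in general.

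## 1 | Introduction

Agencies that monitor hospitals and transplant centers want to know how many levels of performance exist, which providers belong to each level, and how large each provider's effect is. Latent class and empirical Bayes methods answer these questions when the distribution of patient outcomes is known (Aitkin 1999; Jiang and Zhang 2009). For counts, costs, and lengths of stay, it rarely is.

Liu et al. (2024) therefore combined the concave fusion penalty of Ma and Huang (2017) with the quasi-likelihood of Wedderburn (1974). Under sub-Gaussian errors and a separation condition, they showed that the oracle estimator is a local minimizer of their criterion. Their simulations suggest a trade-off. With three tiers, a latent class model did slightly better than fusion when its likelihood was correct, but it typically reported five tiers under overdispersion. This raises a basic question: how much accuracy must a provider analysis give up if it relies only on means and variances?

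For a fixed number of regular parameters, nothing is lost to first order relative to the exponential family with the same variance function (Wedderburn 1974; see also Chamberlain 1987). Existing results beyond that setting restrict either the outcomes or the task. Asymptotic equivalence for generalized linear models (Grama and Nussbaum 1998), reductions through signed kernels (Lou, Bresler, and Pananjady 2024), and the optimal clustering rates of Dreveton et al. (2024) start from specified parametric families. High-dimensional central limit theorems concern particular classes of events and use more than two moments (Chernozhukov, Chetverikov, and Kato 2017). Robust mean estimators need only two moments but control deviations of means (Catoni 2012). Chen, Deb, and Ignatiadis (2026) studied Gaussian empirical Bayes methods for approximately normal, sub-Gaussian summaries, with bounds that involve the error of the normal approximation.

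This paper answers the question for all bounded estimators at once, under the regularity conditions of Section 3. We convert any estimator for an analytic parametric model with slightly less information than the quasi-information into a distribution-free estimator. The mean squared error is no larger at any parameter value, apart from an exponentially small term. No separation, group structure, smoothness of the estimator, or third moment is needed. For Wedderburn's exponential family, we reduce the cost to a polylogarithmic number of patients per provider. We also prove lower bounds. The conversion cannot be obtained by simulating parametric data, because such simulation is impossible even for one provider with Gaussian working outcomes (Example 3).

Our comparison is related to the less-noisy ordering of channels and its $\chi^2$ characterization (Makur and Polyanskiy 2018), and to Kunisky's (2021) comparison of exponential families for low-degree tests. We use the familiar fact that second moments of multilinear statistics depend only on means and variances (McLeish and Small 1992; Mossel, O'Donnell, and Oleszkiewicz 2010). We also use randomized truncation of series (Rhee and Glynn 2015) and a median-of-means device (Hsu and Sabato 2016).

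Section 2 gives the model and the conversion, and Section 3 states the theorems. Section 4 contains examples, Section 5 treats the number of tiers, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 | Model and Estimation

### 2.1 | Model

Patient $j=1,\dots,n_i$ of provider $i=1,\dots,m$ has outcome $y_{ij}$ and fixed covariates $x_{ij}\in\mathbb R^p$. Put $N=\sum_i n_i$, $d=p+1$, and $z_{ij}=(1,x_{ij}^\top)^\top$. The linear predictor is $\eta_{ij}=z_{ij}^\top\theta_i$, where $\theta_i=(a_i,\beta^\top)^\top$ and $a_i$ is the provider effect. We allow $\theta=(\theta_1,\dots,\theta_m)$ to be any point of $\Theta^m$, for a compact set $\Theta\subset\mathbb R^d$. A common $\beta$ and grouped effects are special cases.

Let $h$ be the inverse link, and let $v(\eta)=\phi V(h(\eta))$, where $V$ is the variance function and $\phi$ is a known bound on the dispersion. The quasi-likelihood model $\mathcal P(\theta)$ consists of all laws under which the outcomes are independent and

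$$E y_{ij}=h(\eta_{ij}),\qquad \operatorname{var}(y_{ij})\le v(\eta_{ij}).\tag{2.1}$$

The shape of the distribution may differ from patient to patient.

A *working model* is a family $Q_\eta$ with densities $q_\eta$ relative to a $\sigma$-finite measure $\nu$ on a standard Borel space. Its Fisher information is $I(\eta)=\int\dot q_\eta^2/q_\eta\,d\nu$. In the *working experiment* one observes independent variables $W_{ij}\sim Q_{\eta_{ij}}$. We write $E_\theta$ and $P_\theta$ for expectation and probability in this experiment.

**Definition 2.1.** The quasi-likelihood model *dominates the working experiment with error $\delta$* if the following holds. For every bounded closed convex subset $\mathcal C$ of a separable Hilbert space and every estimator $T(W)\in\mathcal C$, there is an estimator $\widetilde T(y)\in\mathcal C$ such that

$$\sup_{P\in\mathcal P(\theta)}E_P\|\widetilde T-\tau\|^2\le E_\theta\|T-\tau\|^2+\delta\operatorname{diam}(\mathcal C)^2\quad\text{for all }\theta\in\Theta^m,\ \tau\in\mathcal C.\tag{2.2}$$

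The target $\tau$ can thus be any function of $\theta$, such as the vector of effects, their distribution function, or the matrix indicating which providers share a tier. Randomized estimators are allowed on both sides, since averaging over the randomization cannot increase the risk. For the same reason, any randomized function of a dominated experiment is also dominated.

### 2.2 | Estimation Procedure

For each patient we construct a random signed density $k_{ij}$ of total mass one that estimates $q_{\eta_{ij}}$. We then take

$$\widetilde T=\text{the projection onto }\mathcal C\text{ of }\int T(w)\prod_{i,j}k_{ij}(w_{ij})\,\nu(dw_{ij}).\tag{2.3}$$

Small biases in the factors would accumulate over the $N$ patients, so the construction removes them exactly.

Fix a provider and drop the index $i$. Set $r=c_0\varepsilon$ and $\pi=\varepsilon/4$, where $c_0$ is a small constant. Each patient enters a *pilot* sample independently with probability $r$. Each remaining patient enters a *pool* independently with probability $\pi$. The pilot gives an estimate $\widehat\theta\in\Theta$ of accuracy $r$. Write $s_j=z_j^\top\widehat\theta$, and let $u$ denote a displacement from $\widehat\theta$. Define

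$$F_j(u)=q_{s_j+z_j^\top u}-q_{s_j}-1\{j\notin\text{pilot}\}\frac{h(s_j+z_j^\top u)-h(s_j)}{h'(s_j)}\,\dot q_{s_j}.\tag{2.4}$$

This is the part of the density that must be estimated from other patients.

A *frame* is a set of $d$ patients whose design matrix $Z$ satisfies $|\det Z|\ge(\lambda_0/8)^{d/2}$, with $\lambda_0$ as in (C1) below. Extract disjoint frames from the pool and arrange them in a queue of *blocks*, each containing $L=\lceil r^{-2}\rceil$ frames. Block $b$ gives

$$\widehat U_b=\frac1L\sum_{\text{frames in }b}Z^{-1}\left(\frac{y_j-h(s_j)}{h'(s_j)}\right)_{j\in\text{frame}}.\tag{2.5}$$

At the parameter $\widehat\theta+u$, its mean is a known analytic function $U_b(u)=u+O(\|u\|^2)$.

When patient $j$ is processed, number the unused blocks $1,2,\dots$. Lemma A.3 constructs $l$-linear maps $\Phi_{j,l}$, depending only on $F_j$ and $U_1,\dots,U_l$, such that

$$F_j(u)=\sum_{l\ge1}\Phi_{j,l}\{U_1(u),\dots,U_l(u)\}.\tag{2.6}$$

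We estimate one randomly selected term. Let $\kappa_j=C_1r^2$ for pilot patients, where $C_1$ is a large constant, and let $\kappa_j=r^3$ for the others. Draw $G_j$ with $P(G_j=0)=1-\kappa_j$ and $P(G_j=l)=\kappa_j2^{-l}$ for $l\ge1$. Put $\widehat F_j=0$ if $G_j=0$, and otherwise put $\widehat F_j=\kappa_j^{-1}2^{G_j}\Phi_{j,G_j}(\widehat U_1,\dots,\widehat U_{G_j})$. Finally,

$$k_j=q_{s_j}+\zeta_j\frac{y_j-h(s_j)}{h'(s_j)}\,\dot q_{s_j}+\widehat F_j,\tag{2.7}$$

where $\zeta_j=0$ in the pilot and the pool, and $\zeta_j=1/(1-\pi)$ otherwise.

**ALGORITHM 1 | Distribution-free version of an estimator.**

> **Require:** The estimator $T$, the working model, and $\varepsilon$.
> 1. For each provider, draw the pilot and the pool. Compute $\widehat\theta$ and the frames as in Lemma A.2.
> 2. For each patient in turn, draw $G_j$, remove the next $G_j$ blocks from the provider's queue, and compute (2.7).
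> 3. If a queue is exhausted, return a fixed point of $\mathcal C$. Otherwise return (2.3).

## 3 | Theoretical Properties

Let $J$ be a nondegenerate compact interval containing $z_{ij}^\top\vartheta$ for all $i,j$ and $\vartheta\in\Theta$. We use the following conditions.

**(C1)** There are constants $M,\lambda_0>0$ such that $\|z_{ij}\|\le M$ and $\lambda_{\min}(n_i^{-1}\sum_jz_{ij}z_{ij}^\top)\ge\lambda_0$ for every provider.

**(C2)** The function $h$ is real analytic near $J$ with $h'>0$, and $v$ is positive and continuous on $J$.

**(C3)** The densities $q_\eta$, $\eta\in J$, are positive. For some $\rho_0>0$ and each $w$, the function $s\mapsto q_s(w)$ extends holomorphically to the complex $\rho_0$-neighborhood of $J$. Moreover, $\int|q_s|^2/q_\eta\,d\nu\le M$ whenever $\eta\in J$ and $|s-\eta|<\rho_0$.

**(C4)** The working model is an exponential family, $q_\eta(w)=\exp\{\psi(\eta)w-\Lambda(\psi(\eta))\}$, with mean $h(\eta)$ and variance $v(\eta)$. The set $\psi(J)$ lies in the interior of the natural parameter space.

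Conditions (C3) and (C4) concern only the working model. The actual outcomes need only satisfy (2.1). Conditions (C2) and (C4) imply (C3), after enlarging $M$, because for small $|s-\eta|$ the integral equals

$$\exp\{\Lambda(2\operatorname{Re}\psi(s)-\psi(\eta))-2\operatorname{Re}\Lambda(\psi(s))+\Lambda(\psi(\eta))\}.$$

Under (C4), $I(\eta)$ equals the quasi-information $h'(\eta)^2/v(\eta)$.

Throughout, $c$ and $C$ are positive constants that depend only on $d,J,M,\lambda_0,\rho_0,h,v$ and, when it is assumed, the family in (C4). They may change from line to line.

**Theorem 3.1.** *Assume (C1)–(C3). Let $0<\varepsilon<1$, and suppose that*

$$I(\eta)\le(1-\varepsilon)\frac{h'(\eta)^2}{v(\eta)}\qquad\text{for all }\eta\in J.\tag{3.1}$$

*Then the quasi-likelihood model dominates the working experiment with error*

$$\delta=C\sum_{i=1}^m\exp(-c\varepsilon^3n_i),$$

*and Algorithm 1 attains (2.2).*

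An inequality between two information functions therefore controls every bounded estimation problem with squared error loss. If $m\to\infty$ and $\log m=o(\min_i n_i)$, then $\varepsilon$ and $\delta$ can tend to zero together.

Under (C4), we can measure the cost in patients. To *delete* an outcome is to replace it by a symbol $*$. Independent deletion with probability $\varepsilon$ preserves (C3) and multiplies the information by $1-\varepsilon$, so Theorem 3.1 applies. A second construction, given in Section A.3, needs far fewer deletions when the providers are large.

**Theorem 3.2.** *Assume (C1), (C2), and (C4), and let $0<\delta<1/2$. The quasi-likelihood model dominates, with error $\delta$, the exponential family experiment in which each outcome of provider $i$ is deleted independently with probability*

$$\varepsilon_i=\min\{1,\ C\log^5(N/\delta)/n_i\}.$$

The exponential family itself satisfies (2.1), so the comparison is two-sided. Fix any subset of $\Theta^m$ and any target in a convex set of diameter one. The minimax squared error risks over that subset satisfy

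$$\mathcal R_{\text{complete exponential family}}\ \le\ \mathcal R_{\text{quasi-likelihood}}\ \le\ \mathcal R_{\text{exponential family with deletions}}+\delta.$$

Some deletions are necessary, and so is a restriction on $m$.

**Theorem 3.3.** *Assume (C2) and (C4), with $\nu$ having at least three support points. Let there be no covariates, $\Theta=J$, and $n_i=n$. Suppose that the experiment with deletion probability $\varepsilon$ is dominated with error $\delta>0$.*

*(a) If $\delta\le cn^{-4}$, then $\varepsilon n\ge c\min\{n,\log(1/\delta)\}$.*

*(b) For every $c_*>0$ there is $\varepsilon_*>0$ such that $\liminf\delta\ge1/2$ along any sequence with $n\to\infty$, $\log m\ge c_*n$, and $\varepsilon\le\varepsilon_*$.*

In this setting, as $m,n\to\infty$, domination with $\varepsilon\to0$ and $\delta\to0$ is thus possible if and only if $\log m=o(n)$. Within that range, the cost for $\delta=N^{-5}$ lies between $c\log N$ and $C\log^5N$ patients per provider.

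Domination also controls the losses used in clustering.

**Corollary 3.1.** *Suppose that a working experiment is dominated with error $\delta$. Let $\widehat D$ be a procedure in that experiment with values in a finite set.*

*(a) There is a randomized procedure $\widetilde D(y)$ such that, for every decision $D$, every $\theta$, and every $P\in\mathcal P(\theta)$,*

$$P(\widetilde D\ne D)\le2P_\theta(\widehat D\ne D)+2\delta.$$

*(b) Let the loss be $\ell(D',D)=\|\iota(D')-\iota(D)\|^2\le1$ for a map $\iota$ into a Euclidean space. There is a procedure with $E_P\ell(\widetilde D,D)\le4E_\theta\ell(\widehat D,D)+4\delta$ for all such $D,\theta,P$.*

Part (a) covers tests, the number of tiers, and exact recovery of the partition. Part (b) covers the fraction of wrong tier labels and one minus the Rand index.

## 4 | Examples

Conditions (C1) and (C2) are assumed in this section.

**Example 1 (Overdispersed counts).** Take the log link and $V(\mu)=\mu$. The law of $\phi$ times a Poisson variable with mean $\mu/\phi$ satisfies (C4). Consider any bounded latent class estimator for this family, applied after the deletions of Theorem 3.2. It has a version whose risk under every overdispersed law satisfying (2.1) is at most its risk under correct specification, up to the remainder in (2.2). With $\phi=2$, this includes the negative binomial outcomes for which the latent class fit failed in Liu et al. (2024).

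**Example 2 (Gaussian provider summaries).** The working model $N(\eta,\sigma_0^2)$, with $\sigma_0^2=2\max_J v/h'^2$, satisfies (C3) and (3.1) with $\varepsilon=1/2$. In this model, the least squares intercept for provider $i$ is normal with mean $a_i$ and variance at most $\sigma^2/n_i$, where $\sigma^2=\sigma_0^2/\lambda_0$. After adding independent noise, we find that the quasi-likelihood model dominates independent observations

$$Z_i\sim N(a_i,\sigma^2/n_i)\tag{4.1}$$

with error $C\sum_i e^{-cn_i}$. This holds with covariates and unknown $\beta$.

Without covariates, and with $v$ analytic, the constant can be improved. Let $A'=h'/\sqrt v$ and use the working model $N\{A(\eta),1/(1-\varepsilon)\}$. Theorem 3.1 then applies to $Z_i\sim N[A(a_i),1/\{(1-\varepsilon)n_i\}]$. In particular, Gaussian empirical Bayes estimators, clipped to the parameter range, have distribution-free versions satisfying (2.2).

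**Example 3 (Why signed densities are needed).** Take one provider, the identity link, and $v\equiv1$. Consider testing $a=s/\sqrt n$ against $a=-s/\sqrt n$. The law with mass $1/(1+a^2)$ at zero and the remaining mass at $a+1/a$ has mean $a$ and variance one. Under either hypothesis, all outcomes can therefore be zero with probability at least $e^{-s^2}$. Hence the worst-case sum of the two errors is at least $1-s^2$.

With Gaussian outcomes of any fixed variance $\sigma^2$, the optimal sum is $1-\sqrt{2/\pi}\,s/\sigma+O(s^3)$. For small $s$ this is smaller, by an amount independent of $n$. No randomized transformation can therefore reproduce the Gaussian data with uniformly vanishing total variation error. The example also shows that the factor 2 in Corollary 3.1(a) cannot be replaced by 1.

## 5 | Application

In the kidney transplant analysis of Liu et al. (2024), fusion found three tiers and the latent class model found one. We now determine the separation at which the number $K$ of tiers can be learned from (2.1).

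**Corollary 5.1.** *Assume (C1) and (C2), and let $\Theta$ have nonempty interior. Let $n_i=n$, $m\to\infty$, and $\log m=o(n)$. Fix $K_0\ge2$ and $0<\pi_*<2^{3-2K_0}$. Consider all configurations with a common unknown $\beta$ and at most $K_0$ tiers, each containing at least $\pi_*m$ providers, whose effects are at least $b_m$ apart.*

*If $\sqrt n\,b_m\,m^{1/(4K_0-4)}\to\infty$, some estimator of $K$ is consistent uniformly over these configurations and all laws satisfying (2.1). If this quantity tends to zero, no estimator is uniformly consistent.*

The Gaussian part of the proof uses established moment and Fourier methods (Heinrich and Kahn 2018; Wu and Yang 2020; Liu and Zhang 2024). See also Gassiat and Naulet (2026) on estimating the order of Gaussian mixtures. Theorem 3.1 transfers both the upper and the lower bound. Tiers can thus be counted at separations well below the standard error of a single provider, using only two moments.

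## 6 | Discussion

We have shown that the efficiency of the quasi-likelihood specification extends from regular parameters to all bounded estimation problems with squared error loss, for subexponentially many providers with regular designs. The results describe what the specification permits. They do not assert that maximizing the penalized quasi-likelihood attains these risks.

Several limitations remain. First, the integral (2.3) factorizes when $T$ is a short sum of products of functions of single outcomes, but it can be exponentially expensive in general. We have not evaluated the constants at registry sample sizes. Second, the exact cost in Theorems 3.2 and 3.3 is open between the first and fifth powers of the logarithm. The lower bounds use real-valued two-point laws and need not hold if outcomes are known to be integers. Third, an estimated dispersion, a growing number of covariates, and dependence between patients are not covered.

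## Appendix | Proofs

For a signed measure or density $k$, write $kt$ for the integral of $t$ against $k$. Let $\boldsymbol\delta_w$ be the point mass at $w$. Let $X_\eta$ be the Hilbert space with norm $\|f\|_\eta^2=\int|f|^2/q_\eta\,d\nu$. If $f$ has integral zero, the Cauchy–Schwarz inequality gives

$$|ft|^2\le\|f\|_\eta^2\operatorname{var}_\eta(t).\tag{A.1}$$

By (C3) and Cauchy's formula, $s\mapsto q_s$ is a bounded holomorphic map into $X_\eta$ on $|s-\eta|<\rho_0$. Its derivatives have integral zero.

### A.1 | Three Lemmas

**Lemma A.1.** *Let $k_1,\dots,k_l$ be random finite signed measures adapted to a filtration $(\mathcal F_j)$. Let $k'_1,\dots,k'_l$ be random finite signed measures that, given $\mathcal F_0$, are independent of each other and of $\mathcal F_l$. Suppose that, almost surely, for all bounded measurable $t$,*

$$E\{(k_jt)^2\mid\mathcal F_{j-1}\}\le c_jE\{(k'_jt)^2\mid\mathcal F_0\},$$

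*where the $c_j$ are constants. Then every bounded measurable Hilbert-valued $T$ satisfies*

$$E\|(\otimes_jk_j)T\|^2\le\Big(\prod_jc_j\Big)E\|(\otimes_jk'_j)T\|^2.$$

*Proof.* By Parseval's identity we may take $T$ real. Replace $k_j$ by $k'_j$ in the order $j=l,\dots,1$. At step $j$, integrate $T$ against $k_1,\dots,k_{j-1},k'_{j+1},\dots,k'_l$. This gives a bounded function $t$ of the $j$th coordinate, determined by $\mathcal F_{j-1}$ and $k'_{j+1},\dots,k'_l$. Conditioning also on the latter measures does not change the conditional laws of $k_j$ and $k'_j$. The hypothesis therefore applies to $t$. ∎

Call a set $A$ of patients of one provider *regular* if $\lambda_{\min}(\sum_{j\in A}z_jz_j^\top)\ge\lambda_0|A|/4$.

**Lemma A.2.** *Assume (C1) and (C2), and consider a provider with $n$ patients and parameter $\theta\in\Theta$.*

*(a) If patients enter $A$ independently with probability $\pi$, then $A$ is regular and $\pi n/2\le|A|\le2\pi n$, except with probability $Ce^{-c\pi n}$.*

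*(b) A regular set contains at least $\lfloor c|A|\rfloor$ disjoint frames.*

*(c) For $0<r\le1$, the outcomes in a regular set give an estimator $\widehat\theta\in\Theta$ with $P(\|\widehat\theta-\theta\|>r)\le C\exp(-cr^2|A|)$.*

*Proof.* (a) Apply Bernstein's inequality to $|A|$ and to each entry of $\sum_Az_jz_j^\top$. Outside an event of the stated probability, the size bounds hold and this matrix is within $\lambda_0\pi n/2$ of its mean in operator norm.

(b) Suppose that at most $\lambda_0|A|/(8M^2)$ patients have been removed. The remaining sum of $z_jz_j^\top$ has smallest eigenvalue at least $\lambda_0|A|/8$. Every unit vector therefore has squared inner product at least $\lambda_0/8$ with some remaining $z_j$. Choose $d$ vectors successively, each at distance at least $\sqrt{\lambda_0/8}$ from the span of its predecessors. They form a frame. Remove it and repeat. By Cramer's rule, all frames satisfy $\|Z^{-1}\|\le C$.

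(c) Divide the frames into groups of $L_0=\lceil C'/r^2\rceil$. In each group, minimize over $\Theta$ the norm of

$$S(\vartheta)=L_0^{-1}\sum_jz_j\{y_j-h(z_j^\top\vartheta)\}.$$

Since $h'\ge c$ on $J$, we have $(\vartheta-\theta)^\top\{S(\theta)-S(\vartheta)\}\ge c\|\vartheta-\theta\|^2$. The minimizer is thus within $C\|S(\theta)\|$ of $\theta$. Also $E\|S(\theta)\|^2\le C/L_0$. For large $C'$, each group estimate is within $r/3$ of $\theta$ with probability at least $3/4$.

By Hoeffding's inequality, a strict majority have this accuracy, except with the stated probability. Select an estimate that is within $2r/3$ of a strict majority, or any point of $\Theta$ if there is none. On the preceding event such an estimate exists, and its error is at most $r$. ∎

For a power series $F(u)=\sum_\alpha F_\alpha u^\alpha$ with coefficients in a Banach space, put $\|F\|_{(\rho)}=\sum_\alpha\|F_\alpha\|\rho^{|\alpha|}$.

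**Lemma A.3.** *Let $F(0)=0$ and $\|F\|_{(\rho)}<\infty$. Let $U_1,U_2,\dots$ be $\mathbb R^d$-valued power series such that each $U_{b,k}-u_k$ has no terms of degree below two and has norm at most $\rho/2$. There are $l$-linear maps $\Phi_l$, with $\Phi_1=F'(0)$ and*

$$\|\Phi_l(x_1,\dots,x_l)\|\le(2/\rho)^l\|F\|_{(\rho)}\prod_b\|x_b\|_\infty,$$

*such that $F(u)=\sum_{l\ge1}\Phi_l\{U_1(u),\dots,U_l(u)\}$ for $\|u\|_\infty\le\rho/4$. Each coefficient of $\Phi_l$ is a finite linear combination of the $F_\alpha$, with weights depending only on $U_1,\dots,U_l$.*

*Proof.* Assign each nonconstant monomial to the first variable that divides it. This gives $F=\sum_ku_kS_kF$, with $\sum_k\|S_kF\|_{(\rho)}=\|F\|_{(\rho)}/\rho$.

Define $\mathcal EF=\sum_k(u_k-U_{1,k})S_kF$. This operator has norm at most $1/2$ and raises the lowest degree by at least one. Since $F-\mathcal EF=\sum_kU_{1,k}S_kF$, we obtain

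$$F=\sum_kU_{1,k}F^{[k]},\qquad F^{[k]}=S_k\sum_{l\ge0}\mathcal E^lF,\qquad\sum_k\|F^{[k]}\|_{(\rho)}\le\frac2\rho\|F\|_{(\rho)}.$$

Here $F^{[k]}(0)=\partial_kF(0)$, and each coefficient of $F^{[k]}$ involves finitely many $F_\alpha$.

Apply the same division to $F^{[k]}-F^{[k]}(0)$ using $U_2$, and continue. The constant terms obtained at step $l$ are the coefficients of $\Phi_l$. For $\|u\|_\infty\le\rho/4$ we have $\|U_b(u)\|_\infty\le9\rho/32$. The remainder after $l$ steps therefore has norm at most $(9/16)^l\|F\|_{(\rho)}$. ∎

### A.2 | Proof of Theorem 3.1

*An ideal estimator.* Fix $\theta$, $P\in\mathcal P(\theta)$, and $\tau$. Extend each queue by infinitely many fictitious blocks, whose outcomes are independent and satisfy (2.1) at the true parameter. Call a provider *bad* if its pilot error exceeds $r$, and replace all its factors by the true densities $q_{\eta_j}$. Let $T^*$ be the resulting integral in (2.3), before projection. We first prove that

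$$E\|T^*-\tau\|^2\le E_\theta\|T-\tau\|^2.\tag{A.2}$$

*The remainders.* Consider a provider that is not bad, and let $u_*=\theta_i-\widehat\theta$. For small $c_0$, we have $|s_j-\eta_j|\le\rho_0/2$. Cauchy's estimates give a constant $\rho$ such that $\|F_j\|_{(\rho)}\le C$ in $X_{\eta_j}$ and $\|U_{b,k}-u_k\|_{(\rho)}\le C\rho^2\le\rho/2$. Lemma A.3 thus gives (2.6) at $u_*$. Its last assertion shows that $\Phi_{j,l}$ can be computed without knowing $\eta_j$ and that its values have integral zero.

Let $\mathcal F_0$ contain all pilot and pool memberships and all outcomes outside the pools. Reveal $G_j$ and the blocks it uses, one patient at a time. Given the past, the unused blocks are independent and satisfy

$$E\widehat U_b=U_b(u_*),\qquad E\|\widehat U_b\|^2\le C(r^2+1/L)\le Cr^2.$$

Hence $\widehat F_j$ has conditional mean $F_j(u_*)$, the series being absolutely convergent, and

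$$E(\|\widehat F_j\|_{\eta_j}^2\mid\text{past})\le\kappa_j^{-1}\sum_{l\ge l_j}(Cr^2)^l.$$

Here $l_j=1$ in the pilot. Outside the pilot $F_j'(0)=0$, so $l_j=2$. Choose $C_1$ large and then $c_0$ small. The last bound is at most $\sigma_j^2$, where $\sigma_j^2=1$ in the pilot and $\sigma_j^2=Cr$ otherwise.

Let $\bar k_j$ be (2.7) with $F_j(u_*)$ in place of $\widehat F_j$. It is $\mathcal F_0$-measurable because $\zeta_j=0$ in the pool. With independent $W_j\sim Q_{\eta_j}$, put

$$k'_j=\bar k_j+\sigma_j(\boldsymbol\delta_{W_j}-Q_{\eta_j}).$$

For bad providers put $k'_j=Q_{\eta_j}$. By (A.1), Lemma A.1 allows us to replace every $k_j$ by $k'_j$, with $c_j=1$.

*The linear terms.* Now condition only on the pilot memberships and pilot outcomes. The $k'_j$ are independent with means $Q_{\eta_j}$, since $E\zeta_j=1$ outside the pilot. For a pilot patient of a provider that is not bad, $k'_j=\boldsymbol\delta_{W_j}$. For its other patients, (A.1) and (3.1) give

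$$\operatorname{var}(k'_jt)\le\left\{\frac{v(\eta_j)+Cr^2}{1-\pi}\,\frac{\|\dot q_{s_j}\|_{\eta_j}^2}{h'(s_j)^2}+Cr\right\}\operatorname{var}_{\eta_j}(t)\le\left\{\frac{1-\varepsilon}{1-\varepsilon/4}+Cr\right\}\operatorname{var}_{\eta_j}(t).$$

We used $\|\dot q_{\eta_j}\|_{\eta_j}^2=I(\eta_j)$ and $\|\dot q_{s_j}-\dot q_{\eta_j}\|_{\eta_j}\le Cr$. For small $c_0$, the last factor in braces is at most one. Thus $E(k'_jt)^2\le Q_{\eta_j}t^2$ for every patient.

A second application of Lemma A.1 replaces the $k'_j$ by point masses at independent working outcomes. All factors have mass one, so applying both replacements to $T-\tau$ proves (A.2).

*The exceptional event.* By Lemma A.2, a provider with $n$ patients is bad with probability at most $Ce^{-cr^3n}$. Except with probability $Ce^{-c\varepsilon n}$, its queue contains at least $c\varepsilon r^2n-C$ blocks. Unconditionally, the $G_j$ are independent and $Ee^{G_j/2}\le1+Cr^3$. Markov's inequality therefore gives

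$$P\Big(\sum_jG_j>c\varepsilon r^2n-C\Big)\le C\exp(Cr^3n-c\varepsilon r^2n/2)\le Ce^{-c'\varepsilon^3n}$$

for small $c_0$. Outside the union of these events over providers, $\widetilde T$ is the projection of $T^*$. Projection cannot increase the distance to $\tau$, and the loss is always at most $\operatorname{diam}(\mathcal C)^2$. Together with (A.2), this proves (2.2). ∎

### A.3 | Proof of Theorem 3.2

Here the bias of a block is estimated from the block's own patients, so no pool is needed.

Consider a block of $L$ patients of one provider, with true parameter $\theta$, and put $Q=\otimes_jQ_{\eta_j}$. Norms of functions $t$ are taken in $L^2(Q)$. If $t=\sum_St_S$ is the orthogonal Hoeffding decomposition over subsets of patients, define

$$\mathcal N_\gamma(t)=\sum_S(1+\gamma)^{|S|}\|t_S\|^2=E\Big(\big[\otimes_j\{Q_{\eta_j}+\sqrt{1+\gamma}\,(\boldsymbol\delta_{W_j}-Q_{\eta_j})\}\big]t\Big)^2.\tag{A.3}$$

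**Lemma A.4.** *Assume (C1), (C2), and (C4). There are constants $C_2,c_2,C_3$ with the following property. Let $R\ge1$ be an integer, let the block be regular with $L\ge C_2R^3$, and fix $\widehat\theta\in\Theta$. There is a signed measure $k$ of mass one, computed from $\widehat\theta$ and the block, such that*

$$E(kt)^2\le(1+e^{-R})\,\mathcal N_{C_3R^2/L}(t)$$

*for all bounded $t$ and all laws satisfying (2.1) with $\|\theta-\widehat\theta\|^2\le c_2/(RL)$.*

*Proof.* Put $u_*=\theta-\widehat\theta$, $r=\|u_*\|$, and $s_j=z_j^\top\widehat\theta$. Let $h_j(u)=h(s_j+z_j^\top u)$ and $q_j(u)=q_{s_j+z_j^\top u}$. Define

$$\widehat p_j=q_{s_j}+\frac{y_j-h(s_j)}{h'(s_j)}\,\dot q_{s_j},$$

and let $p_j(u)$ be the same expression with $h_j(u)$ in place of $y_j$. All three densities have mass one. The first moment of $\widehat p_j$ is $y_j$, and those of $p_j(u)$ and $q_j(u)$ both equal $h_j(u)$. Also $\|q_j(u)-p_j(u)\|_{\eta_j}\le C\|u\|^2$ for small complex $u$.

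Let $t^\perp$ be the component of $t$ orthogonal to the multilinear functions, that is, those affine in each coordinate.

*Step 1: the product term.* For one coordinate, decompose $t=t_0+t_1+t_2$ into its constant part, its centered linear part, and the orthogonal remainder. Then $\widehat p_jt=t_0+t_1(y_j)+\widehat p_jt_2$.

Both $q_{\eta_j}$ and $\dot q_{\eta_j}$ annihilate $t_2$, since the score is affine. Hence $\widehat p_jt_2$ has mean at most $Cr^2\|t_2\|$ in absolute value and standard deviation at most $Cr\|t_2\|$. Using $(x+ay)^2\le(1+8a^2)(x^2+y^2/8)$, we obtain, for small $c_2$,

$$\begin{aligned}E(\widehat p_jt)^2&\le(|t_0|+Cr^2\|t_2\|)^2+(\|t_1\|+Cr\|t_2\|)^2\\&\le(1+L^{-2})\{t_0^2+(1+L^{-1})\|t_1\|^2+\tfrac12\|t_2\|^2\}.\end{aligned}$$

Inequalities between nonnegative quadratic forms are preserved by tensor products. In the product, every component of $t^\perp$ receives at least one factor $1/2$. Apply the product inequality to $t-Qt$, and write $\widehat p=\otimes_j\widehat p_j$ and $H=\mathcal N_{1/L}(t-Qt)$. This gives

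$$\operatorname{var}(\widehat pt)\le(1+2/L)\big(H-\tfrac12\|t^\perp\|^2\big).\tag{A.4}$$

The mean is $E\widehat pt=Qt-B(u_*)t$, where

$$B(u)=\otimes_jq_j(u)-\otimes_jp_j(u).$$

Since $q_j(u)$ and $p_j(u)$ have the same mass and first moment, $B(u)t=B(u)t^\perp$.

*Step 2: a norm on Taylor polynomials.* The matrix $\mathcal I=\sum_jh'(s_j)^2z_jz_j^\top/v(s_j)$ has eigenvalues between $cL$ and $CL$. Use the coordinates $x=\mathcal I^{1/2}u$. Give the polynomials of degree at most $R$ the inner product for which $x^\alpha/\sqrt{\alpha!}$ is an orthonormal basis, as in Bargmann (1961). Write $[f]$ for the Taylor polynomial of $f$ of degree $R$. Multiplication by $x_k$ followed by truncation is an operator $M_k$ of norm at most $\sqrt R$.

For a kernel $K(x,x')=\sum K_{\alpha\beta}x^\alpha x'^\beta$, let $[K]$ be the matrix $(\sqrt{\alpha!\beta!}\,K_{\alpha\beta})_{|\alpha|,|\beta|\le R}$. The matrix of $e^{x^\top x'}$ is the identity, and that of $x^\alpha x'^\beta e^{x^\top x'}$ is $M^\alpha(M^\beta)^\top$. Cauchy's estimates therefore give

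$$\big\|[e^{x^\top x'}\Psi]\big\|\le\sum_{\alpha,\beta}|\Psi_{\alpha\beta}|R^{(|\alpha|+|\beta|)/2}\le4^d\sup_\Omega|\Psi|,\tag{A.5}$$

where $\Omega$ is the complex polydisc $|x_k|,|x'_k|\le2\sqrt R$.

On $\Omega$, each of $\|u\|$, $\|u'\|$, and $r$ is at most $\rho=C\sqrt{R/L}$. By taking $C_2$ large, we can make $L\rho^3$ as small as we wish. Also $x_*=\mathcal I^{1/2}u_*$ satisfies $\|x_*\|\le C\sqrt{c_2/R}$.

*Step 3: the size of the bias.* Use the bilinear form $\langle f,g\rangle=\int fg/q_{\eta_j}\,d\nu$ and its product version. Each of $q_j(u)$ and $p_j(u)$ equals

$$q_{\eta_j}+\frac{h_j(u)-h(\eta_j)}{h'(\eta_j)}\,\dot q_{\eta_j}$$

plus a remainder of norm $O(\rho^2)$. The remainder has zero mass and zero first moment, so it is orthogonal to $q_{\eta_j}$ and $\dot q_{\eta_j}$. Hence all four inner products of $q_j(u)$ or $p_j(u)$ with $q_j(u')$ or $p_j(u')$ equal

$$1+\frac{\{h_j(u)-h(\eta_j)\}\{h_j(u')-h(\eta_j)\}}{v(\eta_j)}+O(\rho^4).$$

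Let $\Pi$ be the product over $j$ of these expressions without their error terms. On $\Omega$,

$$\log\Pi=(x-x_*)^\top(x'-x_*)+O(L\rho^3)=x^\top x'+O(1).$$

The kernel $K_1=\langle B(u),B(u')\rangle$ is a sum of four products, with signs $+,-,-,+$, each equal to $\Pi\{1+O(L\rho^4)\}$. Thus

$$\sup_\Omega|e^{-x^\top x'}K_1|\le CR^2/L.\tag{A.6}$$

The Gram matrix of the coordinates of the map $t\mapsto[B(\cdot)t]$ is $[K_1]$. By (A.5),

$$\big\|[B(\cdot)t]\big\|^2\le C(R^2/L)\|t^\perp\|^2.\tag{A.7}$$

*Step 4: estimating the bias.* Put $\xi_j=\{y_j-h(s_j)\}/\sqrt{v(s_j)}$ and $g_j(u)=\{h_j(u)-h(s_j)\}/\sqrt{v(s_j)}$. For a multilinear polynomial $f(\xi)=\sum_{|S|\le R}f_S\prod_{j\in S}\xi_j$, let $|f|^2=\sum_Sf_S^2$. Its expectation is $f(g(u_*))$.

Define the linear map $\Gamma f=[f(g(\cdot))]$. Products of more than $R$ of the $g_j$ have zero Taylor polynomial, so $\Gamma\Gamma^\top=[K_0]$, where

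$$K_0=\prod_j\{1+g_j(u)g_j(u')\}=\exp\{x^\top x'+O(L\rho^3)\}\quad\text{on }\Omega.\tag{A.8}$$

By (A.5), $[K_0]$ is within $1/2$ of the identity when $C_2$ is large. Thus $\Gamma^+=\Gamma^\top[K_0]^{-1}$ is a right inverse of $\Gamma$ with norm at most $\sqrt2$. Set

$$f_t=\Gamma^+[B(\cdot)t],\qquad kt=\widehat pt+f_t(\xi).$$

The correction is a finite linear combination of Taylor coefficients of $B$. It is therefore a signed measure of mass zero, and it does not involve the unknown $\theta$.

To bound its second moment, write $\xi=g(u_*)+\xi^\circ$. The $\xi_j^\circ$ are independent and centered, with variances at most $1+Cr$. We have $f(\xi)=(e^{\mathcal D}f)(\xi^\circ)$, where $\mathcal D=\sum_jg_j(u_*)\partial_j$. Moreover,

$$|\mathcal Df|^2\le\Big\{\sum_jg_j(u_*)^2\Big\}\sum_j|\partial_jf|^2\le CLr^2R\,|f|^2\le C|f|^2.$$

Since $Rr\le1$, it follows from (A.7) that

$$Ef_t(\xi)^2\le(1+Cr)^R|e^{\mathcal D}f_t|^2\le C(R^2/L)\|t^\perp\|^2.\tag{A.9}$$

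The holomorphic function $f_t(g(u))-B(u)t$ has no terms of degree at most $R$. On the complex ball $\|x\|\le\sqrt R$, its modulus is at most

$$|f_t|K_0(x,\bar x)^{1/2}+\|t^\perp\|K_1(x,\bar x)^{1/2}\le Ce^{R/2}\|t^\perp\|,$$

by (A.6)–(A.8). The Schwarz lemma on the complex line through $x_*$ gives, for small $c_2$,

$$|Ekt-Qt|\le Ce^{R/2}(C\sqrt{c_2}/R)^{R+1}\|t^\perp\|\le\tfrac13e^{-R}\|t\|.$$

*Step 5: combining the bounds.* The last inequality implies $(Ekt)^2\le(Qt)^2+e^{-R}\|t\|^2$. Add the standard deviations bounded in (A.4) and (A.9), and apply the Cauchy–Schwarz inequality. This gives

$$\operatorname{var}(kt)\le(1+CR^2/L)H\le\mathcal N_{C_3R^2/L}(t-Qt).$$

The second inequality holds for large $C_3$ because every component of $t-Qt$ has $|S|\ge1$. Adding the bounds for the squared mean and the variance proves the lemma. ∎

*Proof of the theorem.* Let $R=\lceil\log(C'N/\delta)\rceil$ for a large constant $C'$. Consider a provider with $n$ patients and put $\pi_0=C_4R^5/n$. Providers with $\varepsilon_i=1$ can be ignored. By choosing the constant in the theorem large, we may thus assume $\pi_0\le1/2$.

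For a small constant $c_3$, let $l=\lceil\log(1/\pi_0)/\log(1+c_3/R^2)\rceil$, and define $\lambda$ by $\pi_0(1+\lambda)^l=1$. Then $c_3/(3R^2)\le\lambda\le c_3/R^2$ and $l\le CR^3$. Put $\Pi_b=\pi_0(1+\lambda)^b$ and $\pi_b=\lambda\Pi_{b-1}$ for $1\le b\le l$.

Assign patients independently to blocks $0,\dots,l$ with probabilities $\pi_0,\dots,\pi_l$. For each block $b\ge1$, compute a pilot from blocks $0,\dots,b-1$. By Lemma A.2, except with probability $Ce^{-R}$, block $b$ is regular, its size $L$ lies in $[n\pi_b/2,2n\pi_b]$, and its pilot has squared error at most $C_5R/(n\Pi_{b-1})$. Here we choose $C_5$ large, then $c_3\le c_2/(2C_5)$, and then $C_4$ large. These choices also give

$$L\ge C_2R^3,\qquad\frac{C_5R}{n\Pi_{b-1}}\le\frac{c_2}{RL}.$$

Lemma A.4 then supplies a measure $k_b$, and its bound holds with $\gamma_b=2C_3R^2/(n\pi_b)\le1$ in place of $C_3R^2/L$.

Delete each outcome of block $b\ge1$ with probability $\gamma_b$, and delete all of block 0. After averaging over the assignments, the deletions are independent, with probability

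$$\pi_0+\sum_{b\ge1}\pi_b\gamma_b\le CR^5/n\le\varepsilon_i.$$

Further deletion is a randomization, so it suffices to dominate this experiment. Given the assignments, let $\bar T(w)$ be the average of $T$ over deletions from the complete data $w$. It does not depend on block 0. Our estimator is the projection of $(\otimes k_b)\bar T$, with the product taken over all providers and blocks. If some factor is undefined, return a fixed point of $\mathcal C$.

For the analysis, replace $k_b$ by the true working law of its block whenever one of the preceding events fails. This is determined before the outcomes of block $b$ are revealed. There are at most $N$ blocks, so some replacement occurs with probability at most $CNe^{-R}$.

Condition on the assignments and reveal the blocks in order. Lemmas A.1 and A.4 replace the block measures by the product measures in (A.3), at the cost of a factor at most $(1+e^{-R})^N$. Once the averaging over deletions is included, the factor for a patient in block $b\ge1$ is

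$$k'=\gamma_b\boldsymbol\delta_*+(1-\gamma_b)\{Q_\eta+\sqrt{1+\gamma_b}\,(\boldsymbol\delta_W-Q_\eta)\}.$$

Its mean is the law $Q'=\gamma_b\boldsymbol\delta_*+(1-\gamma_b)Q_\eta$, and

$$\operatorname{var}(k't)=(1-\gamma_b)^2(1+\gamma_b)\operatorname{var}_\eta(t)\le(1-\gamma_b)\operatorname{var}_\eta(t)\le\operatorname{var}_{Q'}(t).$$

Apply Lemma A.1 once more and average over the assignments. The ideal integral has risk at most $(1+e^{-R})^NE_\theta\|T-\tau\|^2$. The excess risk of the actual estimator is therefore at most $CNe^{-R}\operatorname{diam}(\mathcal C)^2$, which is at most $\delta\operatorname{diam}(\mathcal C)^2$ for large $C'$. ∎

### A.4 | Proof of Theorem 3.3

We use the two-point laws that Nishiyama (2021) showed to minimize a range of divergences under mean and variance constraints.

Fix $\eta_0$ in the interior of $J$, and choose $\eta_1$ so that $\Delta=h(\eta_1)-h(\eta_0)>0$ is small. Write $\mu_k=h(\eta_k)$ and $v_k=v(\eta_k)$. The monic quadratic that takes the value $-v_k$ at $\mu_k$, for $k=0,1$, has roots $w_-<\mu_0<\mu_1<w_+$. Let $P_k$ be the law on these roots with mean $\mu_k$. Its variance is $(\mu_k-w_-)(w_+-\mu_k)=v_k$. The likelihood ratio of this pair is affine, so $\chi^2(P_1,P_0)=\Delta^2/v_0$.

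The projection of $q_{\eta_1}/q_{\eta_0}$ onto the affine functions in $L^2(Q_{\eta_0})$ is $1+\Delta(w-\mu_0)/v_0$. By Taylor expansion, the residual is $\tfrac12\{\psi(\eta_1)-\psi(\eta_0)\}^2$ times the residual of $w^2$, plus $O(\Delta^3)$. The residual of $w^2$ is nonzero because there are at least three support points. Hence

$$\frac{\Delta^2}{v_0}+c\Delta^4\le\chi^2(Q_{\eta_1},Q_{\eta_0})\le C\Delta^2.\tag{A.10}$$

Expanding $\Lambda$ also gives $\int(q_{\eta_1}/q_{\eta_0})^3dQ_{\eta_0}\le e^{C\Delta^2}$.

For two equivalent laws with likelihood ratio $\mathcal L$ and for $\lambda>0$, pointwise minimization gives

$$\mathcal B_\lambda:=\inf_T\{E_0T^2+\lambda E_1(1-T)^2\}=E_0\frac{\lambda\mathcal L}{1+\lambda\mathcal L},$$

with a minimizer in $[0,1]$. Consequently,

$$\lambda-\lambda^2E_0\mathcal L^2\le\mathcal B_\lambda\le\lambda-\lambda^2E_0\mathcal L^2+\lambda^3E_0\mathcal L^3.\tag{A.11}$$

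*(a)* Let only the first provider's effect differ between two hypotheses. Let $S_P$ and $S_Q$ be the values of $E_0\mathcal L^2$ in the two-point experiment and in the working experiment with deletions. Then

$$S_P=(1+\Delta^2/v_0)^n,\qquad S_Q=\{1+(1-\varepsilon)\chi^2(Q_{\eta_1},Q_{\eta_0})\}^n.$$

Suppose that $\varepsilon\le c'\Delta^2$ for a small constant $c'$. By (A.10), $S_Q-S_P\ge cn\Delta^4$. On the other hand, domination implies that the two-point value of $\mathcal B_\lambda$ exceeds the working value by at most $(1+\lambda)\delta$. With $\lambda=\delta^{1/3}$, (A.11) yields

$$cn\Delta^4\le3\delta^{1/3}e^{Cn\Delta^2}.$$

Choose $n\Delta^2=c''\min\{n,\log(1/\delta)\}$ with $c''$ small. The left side is at least a constant multiple of $1/n$, and the right side is at most $3\delta^{1/4}$. This is impossible if $\delta n^4$ is sufficiently small. Thus $\varepsilon>c'\Delta^2$, as claimed.

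*(b)* Consider one observation. The optimal $T$ for $(P_0,P_1)$ extends to an affine function, which has the same risk under $(Q_{\eta_0},Q_{\eta_1})$. So $\mathcal B_\lambda(Q)\le\mathcal B_\lambda(P)$ for all $\lambda$. By (A.10) and (A.11), the inequality is strict for small $\lambda$. For $0<s<1$,

$$E_0\mathcal L^s=\frac{\sin(\pi s)}\pi\int_0^\infty\mathcal B_\lambda\,\lambda^{-s-1}d\lambda.$$

Hence $E_0\mathcal L^s$ is strictly smaller for the working pair at every such $s$. The Chernoff informations, defined as $-\log\min_{0\le s\le1}E_0\mathcal L^s$, therefore satisfy $C_P<C_Q$.

Fix $\Delta$ so small that $C_Q<c_*$, and choose $\gamma\in(C_P,C_Q)$. Deletion changes $E_0\mathcal L^s$ to $\varepsilon+(1-\varepsilon)E_0\mathcal L^s$. For $\varepsilon\le\varepsilon_*$ with $\varepsilon_*$ small, the working Chernoff information thus exceeds $\gamma$ by a fixed amount.

Let each of the first $m'=\lfloor e^{\gamma n}\rfloor\le m$ providers have effect $\eta_0$ or $\eta_1$, and fix the other effects. In the working experiment, Chernoff's bound and a union bound show that likelihood ratio tests recover all $m'$ effects with probability tending to one, uniformly over configurations.

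Under the two-point laws, give the effects independent uniform priors. The Bayes error for each provider is $e_n=\exp\{-nC_P+o(n)\}$ (Chernoff 1952). Every procedure therefore recovers all effects with average probability at most $(1-e_n)^{m'}\to0$. Corollary 3.1(a) now gives $1-o(1)\le o(1)+2\delta$. ∎

### A.5 | Proofs of the Corollaries

*Proof of Corollary 3.1.* (a) Let $T=e_{\widehat D}$ be the corresponding vertex of the probability simplex, whose squared diameter is at most two. Given $\widetilde T$, select $D'$ with probability $\widetilde T_{D'}^2/\|\widetilde T\|^2$. The conditional probability of missing $D$ is $1-\widetilde T_D^2/\|\widetilde T\|^2$. This is the squared distance from $e_D$ to the line spanned by $\widetilde T$, so it is at most $\|\widetilde T-e_D\|^2$. Apply (2.2), noting that $E_\theta\|T-e_D\|^2=2P_\theta(\widehat D\ne D)$.

(b) Take $T=\iota(\widehat D)$ in the convex hull of the image of $\iota$. Choose $\widetilde D$ so that $\iota(\widetilde D)$ is nearest to $\widetilde T$. Then $\|\iota(\widetilde D)-\iota(D)\|\le2\|\widetilde T-\iota(D)\|$, and (2.2) applies. ∎

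*Proof of Corollary 5.1.* For the upper bound, Corollary 3.1 shows that it suffices to work in (4.1). Rescale the $Z_i$ to have unit variance. The rescaled tier values $t_1,\dots,t_K$ are at least $\Delta=\min(1,\sqrt n\,b_m/\sigma)$ apart, and $\sqrt m\,\Delta^{2K_0-2}\to\infty$.

Draw $\omega$ uniformly from $[0,1]$, and form the Hermitian matrix

$$\widehat H_{kl}=\frac1m\sum_{i=1}^m\exp\{\mathrm i(k-l)\omega Z_i+(k-l)^2\omega^2/2\},\qquad0\le k,l<K_0.$$

Its conditional mean is $H=\sum_{k=1}^K\pi_k\mathbf v_k\mathbf v_k^*$. Here $\pi_k\ge\pi_*$ are the tier proportions, $\mathbf v_k=(1,\zeta_k,\dots,\zeta_k^{K_0-1})^\top$, and $\zeta_k=e^{\mathrm i\omega t_k}$. Uniformly over configurations, $\|\widehat H-H\|=O_P(m^{-1/2})$.

For $0<s<1$, all distances between the $\zeta_k$ are at least $s\Delta$, except with probability at most a constant multiple of $s$. On that event, Lagrange interpolation bounds the inverse of their $K\times K$ Vandermonde matrix by a constant multiple of $(s\Delta)^{1-K}$. Thus $H$ has rank $K$, and its $K$th eigenvalue is at least a constant multiple of $(s\Delta)^{2K_0-2}$. By Weyl's inequality, the number of eigenvalues of $\widehat H$ above $m^{-1/4}\Delta^{K_0-1}$ is uniformly consistent for $K$.

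For the lower bound, suppose that a uniformly consistent estimator exists. It is then consistent for the model $N\{h(\eta),\min_Jv\}$, which satisfies (2.1) and (C3). Apply Theorem 3.1 with this working model and with a quasi-likelihood model having the identity link and a small constant variance $\sigma_1^2$. Corollary 3.1 gives a uniformly consistent estimator for the Gaussian linear model with variance $\sigma_1^2$. Fix an interior point $(a_0,\beta)$ of $\Theta$. With $\beta$ known, sufficiency reduces the data to independent $N(a_i,\sigma_1^2/n)$ variables.

Put weights $2^{3-2K_0}\binom{2K_0-2}{j}$ at the points $a_0+jb_m$, for $0\le j\le2K_0-2$. The even and odd indices define two probability distributions, with $K_0$ and $K_0-1$ atoms. By the finite difference identity, their first $2K_0-3$ moments agree. Taylor expansion of the normal density then bounds the $\chi^2$ divergence between the corresponding Gaussian mixtures by a constant multiple of $(\sqrt n\,b_m)^{4K_0-4}$, which is $o(1/m)$.

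If the effects are drawn independently from either distribution, the total variation distance between the two data laws therefore tends to zero. In both cases, every atom receives at least $\pi_*m$ providers with probability tending to one. This contradicts uniform consistency. ∎

## References

Aitkin, M. 1999. "A General Maximum Likelihood Analysis of Variance Components in Generalized Linear Models." *Biometrics* 55: 117–128.

Bargmann, V. 1961. "On a Hilbert Space of Analytic Functions and an Associated Integral Transform, Part I." *Communications on Pure and Applied Mathematics* 14: 187–214.

Catoni, O. 2012. "Challenging the Empirical Mean and Empirical Variance: A Deviation Study." *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 48: 1148–1185.

Chamberlain, G. 1987. "Asymptotic Efficiency in Estimation With Conditional Moment Restrictions." *Journal of Econometrics* 34: 305–334.

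Chen, J., N. Deb, and N. Ignatiadis. 2026. "Normal Approximations in Nonparametric Empirical Bayes." arXiv:2605.31599.

Chernoff, H. 1952. "A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations." *Annals of Mathematical Statistics* 23: 493–507.

Chernozhukov, V., D. Chetverikov, and K. Kato. 2017. "Central Limit Theorems and Bootstrap in High Dimensions." *Annals of Probability* 45: 2309–2352.

Dreveton, M., A. Gözeten, M. Grossglauser, and P. Thiran. 2024. "Universal Lower Bounds and Optimal Rates: Achieving Minimax Clustering Error in Sub-Exponential Mixture Models." arXiv:2402.15432.

Gassiat, É., and Z. Naulet. 2026. "Minimax Estimation of the Order of Separated Gaussian Location Mixtures." arXiv:2612.04129.

Grama, I., and M. Nussbaum. 1998. "Asymptotic Equivalence for Nonparametric Generalized Linear Models." *Probability Theory and Related Fields* 111: 167–214.

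Heinrich, P., and J. Kahn. 2018. "Strong Identifiability and Optimal Minimax Rates for Finite Mixture Estimation." *Annals of Statistics* 46: 2844–2870.

Hsu, D., and S. Sabato. 2016. "Loss Minimization and Parameter Estimation With Heavy Tails." *Journal of Machine Learning Research* 17, no. 18: 1–40.

Jiang, W., and C.-H. Zhang. 2009. "General Maximum Likelihood Empirical Bayes Estimation of Normal Means." *Annals of Statistics* 37: 1647–1684.

Kunisky, D. 2021. "Hypothesis Testing With Low-Degree Polynomials in the Morris Class of Exponential Families." *Conference on Learning Theory*. arXiv:2011.03693.

Liu, L., K. He, D. Wang, et al. 2024. "Health Care Provider Clustering Using Fusion Penalty in Quasi-Likelihood." *Biometrical Journal* 66.

Liu, X., and H. Zhang. 2024. "A Fourier Approach to the Parameter Estimation Problem for One-Dimensional Gaussian Mixture Models." arXiv preprint.

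Lou, M., G. Bresler, and A. Pananjady. 2024. "Computationally Efficient Reductions Between Some Statistical Models." arXiv:2402.07717.

Ma, S., and J. Huang. 2017. "A Concave Pairwise Fusion Approach to Subgroup Analysis." *Journal of the American Statistical Association* 112: 410–423.

Makur, A., and Y. Polyanskiy. 2018. "Comparison of Channels: Criteria for Domination by a Symmetric Channel." *IEEE Transactions on Information Theory* 64: 5704–5725.

McLeish, D. L., and C. G. Small. 1992. "A Projected Likelihood Function for Semiparametric Models." *Biometrika* 79: 93–102.

Mossel, E., R. O'Donnell, and K. Oleszkiewicz. 2010. "Noise Stability of Functions With Low Influences: Invariance and Optimality." *Annals of Mathematics* 171: 295–341.

Nishiyama, T. 2021. "Tight Lower Bounds for α-Divergences Under Moment Constraints and Relations Between Different α." arXiv:2105.12972.

Rhee, C.-H., and P. W. Glynn. 2015. "Unbiased Estimation With Square Root Convergence for SDE Models." *Operations Research* 63: 1026–1043.

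Wedderburn, R. W. M. 1974. "Quasi-Likelihood Functions, Generalized Linear Models, and the Gauss–Newton Method." *Biometrika* 61: 439–447.

Wu, Y., and P. Yang. 2020. "Optimal Estimation of Gaussian Mixtures via Denoised Method of Moments." *Annals of Statistics* 48: 1981–2007.
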